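# On the existence of non-degenerate Max-Sum fixed points for the Prize-Collecting Steiner Tree problem at large depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality theorem of Biazzo, Braunstein and Zecchina for the Prize-Collecting Steiner Tree problem assumes a non-degenerate fixed point of the non-reinforced Max-Sum equations. We ask when such a fixed point exists on a graph with $n$ vertices and depth bound $D\ge 2n$. When all prizes exceed the edge costs of the minimum spanning tree, we give an exact criterion. For distinct costs, it says that Kruskal's algorithm never meets a cycle outside the component of the root. If the criterion holds, the fixed point is unique and is reached from every initial condition within $7D$ iterations. On the complete graph with independent uniform costs, the criterion holds with probability asymptotic to
$$(3/2)^{1/6}\,\Gamma(2/3)\,e^{\pi^2/4-\zeta(3)}\;n^{-2/3}.$$
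For smaller prizes we give necessary conditions.

## I. INTRODUCTION

Rigorous results on cavity algorithms are often conditional: if the messages settle and select a single configuration, then that configuration is good. The scope of such a result depends on how often its hypothesis is met.

The Prize-Collecting Steiner Tree problem (PCST) is an example. Biazzo, Braunstein and Zecchina [1] studied Max-Sum (MS) equations in which each vertex carries a parent and a depth. They proved that, with unbounded depth and no reinforcement, the tree of a non-degenerate fixed point is optimal among all trees on subsets of its vertices. In particular it is globally optimal if it is spanning. Which instances have such a fixed point?

In this paper we answer this question when the depth bound is at least $2n$ and the prizes exceed the edge costs of the minimum spanning tree. For distinct costs, the only obstruction is a cycle that is completed, in order of increasing cost, before it is joined to the root. Without such a cycle, MS converges to the optimum from every initial condition. With one, every fixed point is degenerate, although the optimum is unique.

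We then compute the probability of avoiding these cycles on the random complete graph. It is asymptotic to $C_*n^{-2/3}$, where $C_*\approx5.13$. The same cycles are an obstruction for smaller prizes, provided that the prizes on the cycle exceed its edge costs and the depth bound is large enough. This gives upper bounds for complete graphs and grids whose optimal trees need not be spanning.

### A. Related work

The parent-depth equations were introduced in [2], where failures of convergence were tentatively attributed to local structures in the graph. The closest earlier result is due to Bayati, Braunstein and Zecchina [3]: in the spanning case, if the decisions converge, they give the minimum spanning tree. That paper notes that non-convergent examples exist but does not characterize them. Braunstein and Muntoni [4] report that the non-reinforced equations seldom converge on Steiner instances. For weighted matchings, convergence is governed by the tightness of a linear relaxation [6, 7]. Our criterion plays that role for spanning trees.

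The necessary conditions use the computation tree [5] and the device, from [1, 3], of modifying one lifted copy of the solution. The converse needs a new argument to control depths under arbitrary boundary conditions.

The probability estimate concerns the whole history of a random graph. Its closest precedent is the theorem of Janson, Knuth, Łuczak and Pittel [8] that, with probability tending to $5\pi/18$, there is never more than one component with several cycles. We borrow the last-edge recurrence and the expansion in the tree function from [8, 11]. The appearance of the first cycle was studied in [9], and by rate equations in [10]. Lemma 13 is essentially classical, and we prove it in the form we need.

## II. THE PROBLEM: PRIZE-COLLECTING STEINER TREES

**Definition 1.** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and a root $r$. Edges have costs $c_{ij}=c_{ji}>0$, and vertices $i\ne r$ have finite prizes $b_i\ge0$. The rooted PCST problem asks for a tree $S$ containing $r$ that minimizes
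$$\sum_{e\in E(S)}c_e+\sum_{i\notin V(S)}b_i .$$

The multiplier $\lambda$ of [1] is absorbed in the prizes.

### A. Local constraints

Fix a finite depth bound $D$. A vertex $i\neq r$ has a state $x_i$ of one of two kinds:

- The state $*$ means that $i$ is absent, and costs $c_i(*)=b_i$.
- The state $(p,d)$, with $p\in\partial i$ and $1\le d\le D$, means that $i$ points to its neighbor $p$ and has depth $d$. It costs $c_i(p,d)=c_{ip}$.

The root has a single state, with depth $0$, no pointer and no cost.

States of adjacent vertices are *compatible*, written $x\sim y$, if whenever one vertex points to the other, the latter is present and has depth exactly one less. An assignment is *valid* if it is compatible on every edge. Valid assignments on $G$ correspond to rooted trees of depth at most $D$. This is the model of [1], without the irrelevant depth label on absent vertices.

## III. THE MAX-SUM EQUATIONS

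The non-reinforced iteration is
$$\psi^{t+1}_{j\to i}(x)=-c_j(x)+\sum_{k\in\partial j\setminus i}\ \max_{y\sim x}\psi^t_{k\to j}(y)+\text{const}. \tag{1}$$
Fields take values in $[-\infty,\infty)$. They are normalized to vanish at $*$, or at the single state of the root. An initial condition is any family of fields with this normalization. The total field $\psi_j$ is given by the same formula with the sum over all of $\partial j$.

**Definition 2.** A fixed point of (1) is *non-degenerate* if every total field $\psi_j$ has a unique maximizer $x_j^*$.

The states $x^*$ then describe a tree (Lemma 11). A limit of the iteration is a fixed point. So if no non-degenerate fixed point exists, the fields either fail to converge or converge to a tie.

## IV. STRAY CYCLES AND CONVERGENCE

**Definition 3.** A tree $S$ containing $r$ is *anchored* if every edge $uv\in E\setminus E(S)$ with both ends in $V(S)$ costs strictly more than every edge on the paths in $S$ from $u$ and from $v$ to $r$.

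A cycle $Z$ with largest edge cost $w$ is *stray* if it lies outside the component of $r$ in the graph of edges of cost at most $w$.

The usual test for a minimum spanning tree compares $uv$ only with the path from $u$ to $v$. Anchoring extends the comparison up to the root. In particular, an anchored spanning tree is the unique minimum spanning tree.

The next two theorems are proved in Appendix A.

**Theorem 4.** *Let $D\ge2n$, with arbitrary prizes.*

*(i) The tree $S$ of a non-degenerate fixed point is anchored. Moreover, $c_{ij}>b_j$ for every edge with $i\in V(S)$ and $j\notin V(S)$.*

*(ii) Let $Z$ be a stray cycle with largest edge cost $w$, and suppose that all its prizes are at least $w+\eta$, where $\eta>0$. Let $\Delta$ be the cost of a cheapest path from $r$ to $Z$. If $D\ge 2n+\Delta/\eta$, there is no non-degenerate fixed point.*

**Theorem 5.** *Let $D\ge 2n$, and suppose that every prize exceeds the largest edge cost in a minimum spanning tree. The following are equivalent.*

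*(a) There is a non-degenerate fixed point.*

*(b) There is exactly one fixed point. It is non-degenerate, its tree is the minimum spanning tree, and (1) reaches it from every initial condition within $7D$ iterations.*

*(c) $G$ has an anchored spanning tree.*

For distinct costs, one run of Kruskal's algorithm checks the criterion.

**Corollary 6.** *Under the hypotheses of Theorem 5, if the edge costs are distinct, then (a)–(c) hold if and only if there is no stray cycle.*

*Proof.* Suppose that $S$ is an anchored spanning tree. Every cycle has an edge outside $S$, whose ends are joined to $r$ by cheaper edges. Hence no cycle is stray.

Conversely, an edge rejected by Kruskal's algorithm is the costliest edge of the cycle it closes. If that cycle is not stray, both ends are already joined to $r$ by cheaper tree edges. So in the absence of stray cycles, Kruskal's tree is anchored. ∎

## V. RANDOM INSTANCES

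Give the edges of $K_n$ independent costs, uniform on $[0,1]$, and fix the root. Let $g_n(\tau)$ be the probability that there is no stray cycle with all costs at most $\tau/n$. Thus $g_n(n)$ is the probability that there is no stray cycle at all. The following is proved in Appendix B.

**Theorem 7.** *As $n\to\infty$,*
$$g_n(n)\sim C_*\,n^{-2/3},\qquad C_*=(3/2)^{1/6}\,\Gamma(2/3)\,e^{\pi^2/4-\zeta(3)} .$$
*Moreover, $g_n(\tau)=O(n^{-2/3})$ for every fixed $\tau>1$.*

**Corollary 8.** *Let $P_n$ be the probability that this instance has a non-degenerate fixed point.*

*(i) If all prizes are at least $3\ln n/n$ and $D\ge2n$, then $P_n\sim C_*n^{-2/3}$.*

*(ii) Fix $a>1$. If all prizes are at least $a/n$ and $D\ge 2n+2n/(a-1)$, then $P_n=O(n^{-2/3})$.*

*Proof.* With probability $1-O(1/n)$, the edges cheaper than $3\ln n/n$ form a connected graph. In that case Corollary 6 applies, which gives (i).

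For (ii), put $\tau=(a+1)/2$. A stray cycle with costs at most $\tau/n$ satisfies Theorem 4(ii) with $\eta=(a-1)/(2n)$ and $\Delta\le1$. Hence $P_n\le g_n(\tau)$. ∎

On lattices the obstruction is much more frequent.

**Corollary 9.** *Consider a square grid with $n$ vertices and independent uniform costs on $[0,1]$. Let the prizes be i.i.d. and independent of the costs, with a fixed law not concentrated at $0$. There are constants $K,c>0$ such that, for large $n$ and $D\ge Kn$, a non-degenerate fixed point exists with probability at most $e^{-cn}$.*

*Proof.* Choose $\eta\in(0,1)$ with $\mathbb P(b_i\ge2\eta)>0$, and take a unit square avoiding $r$. With probability bounded away from zero, its edges cost at most $\eta$, the edges leaving it cost more than $\eta$, and its prizes are at least $2\eta$. Since $\Delta\le n$, Theorem 4(ii) then applies with $K=2+1/\eta$. These events are independent for a linear number of well-separated squares. ∎

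## VI. DISCUSSION

Depth variables exclude cycles from $G$. On the computation tree, however, a cycle unwinds into a path, and one connection to the root can serve many turns around it. For large prizes and $D\ge2n$, this is the only way in which MS can fail. On the random complete graph it occurs with probability tending to one, so in this regime the optimality theorem of [1] applies to a vanishing fraction of instances.

These results do not cover the reinforced equations or the small depth bounds used in practice, and they do not conflict with the experiments in [1]. The negative statements concern fixed points. We do not rule out that decisions stabilize while the fields oscillate. For small prizes we have necessary conditions only.

## Appendix A: Convergence proofs

**Definition 10** (Computation trees). Let $\mathcal T$ be the universal cover of $G$, that is, the tree of non-backtracking walks from a fixed vertex. States, costs and constraints are lifted from $G$.

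The computation tree of $\psi^t_j$ is the ball of radius $t$ around a lift of $j$. For $\psi^t_{j\to i}$, we delete the branch through the neighbor over $i$. Vertices at distance $t$ form the *boundary*. The cost of a boundary vertex is minus its initial field directed toward the center. Constraints are imposed only on edges of the computation tree.

Equation (1) is dynamic programming on these trees [3, 5]. Up to a constant, a field at time $t$ and state $x$ is minus the least cost of a valid assignment with state $x$ at the center. The assignment in which all non-root vertices are absent is valid and has finite cost.

The preimage in $\mathcal T$ of a tree $S\subseteq G$ is a disjoint union of copies of $S$, which we call *sheets*. Since $\mathcal T$ has no cycles, a lift of an edge outside $S$ never joins two vertices of one sheet.

**Lemma 11.** *At a non-degenerate fixed point, $x^*$ is valid. Any other valid assignment on $\mathcal T$ that differs from the lift of $x^*$ at finitely many vertices has strictly larger total cost on those vertices.*

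*Proof.* Use the fixed point as the initial condition on a large ball. The lifted fields solve the dynamic programming equations on this ball. Hence, at every non-boundary vertex over $j$, the least total cost as a function of its state is $-\psi_j$ plus a constant. Every optimal assignment therefore equals $x^*$ off the boundary. Both claims follow by taking the ball large enough. ∎

### 1. Proof of Theorem 4

(i) Let $uv\notin E(S)$ have both ends in $V(S)$. Let $aa'$ be an edge on the path in $S$ from $u$ to $r$, with $a'$ the parent of $a$.

In one sheet, remove the pointer from $a$ to $a'$ and reverse the pointers between $u$ and $a$. Let $u$ point to its neighbor over $v$, which lies in another sheet. Recompute the depths in the former subtree of $a$. They are at most $2n-2$, so the new assignment is valid. The cost changes by $c_{uv}-c_{aa'}$, which is positive by Lemma 11. Thus $S$ is anchored.

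Next, let $ij$ be an edge with $i\in V(S)$ and $j\notin V(S)$. Attaching one lift of $j$ to the adjacent lift of $i$ is valid, so $c_{ij}-b_j>0$.

(ii) Suppose that a non-degenerate fixed point exists, with tree $S$. If $Z$ meets $V(S)$, the second part of (i) forces all its vertices into $V(S)$. Some edge of $Z$ is not in $S$. By anchoring, its ends are joined to $r$ by edges cheaper than $w$, which is impossible for a stray cycle.

So $Z$ avoids $V(S)$. Follow a cheapest path from $r$ to $Z$, starting at its last vertex in $V(S)$. Continue around $Z$ until $N=\lfloor\Delta/\eta\rfloor+1$ vertices of $Z$ have been visited, counted with repetition.

This walk is non-backtracking, so it lifts to a path in $\mathcal T$. All its vertices after the first are absent under $x^*$. Let each of them point to its predecessor. The depths are at most $n-1+N\le D$, and the cost changes by at most
$$\Delta+(N-1)w-N(w+\eta)<0 .$$
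This contradicts Lemma 11. ∎

### 2. Proof of Theorem 5

Clearly (b) implies (a). Assume (a), with tree $S$. If $S$ were not spanning, an edge of a minimum spanning tree would leave $V(S)$, contradicting Theorem 4(i). So $S$ is spanning and anchored, and (c) holds.

Now assume (c). Let $S$ be the anchored spanning tree and $x^*$ its assignment. Since $S$ is the minimum spanning tree, every prize exceeds every edge cost of $S$.

**Lemma 12.** *In a computation tree, let $P$ consist of the boundary and possibly the center. Include the center if a branch was deleted. Let $X$ be a valid assignment of finite cost that cannot be improved by changing states outside $P$. Then $X_y=x_y^*$ whenever $\operatorname{dist}(y,P)>D+4n$.*

*Proof.* Call a sheet *near* if it lies within distance $4n$ of $y$. In a near sheet, keep the edges along which one end points to the other in $X$. Call the resulting components *blocks*.

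On the block containing the root of the sheet, $X=x^*$. Any other block $B$ has a vertex $a$ closest to that root. Let $a'\notin B$ be its parent in the sheet. Since $B$ has $|B|-1$ edges, there are two possibilities:

- $B=\{a\}$ and $a$ is absent.
- Exactly one vertex $u\in B$, the *exit*, points out of $B$, and all other pointers in $B$ lead to $u$. The exit uses an edge $uv$ that is not in the sheet.

Suppose that $a'$ is present. To *reset* $B$, give its vertices their pointers from $x^*$, and recompute the depths of $B$ and its descendants. The vertex $a'$ is not a descendant of $B$, because in the tree $\mathcal T$ this would require $a'$ to point to $a$. Thus the new depths are well defined, and on $B$ they are at most $d_{a'}+|B|$.

Descendants of $B$ lie within distance $D$ of $B$, so $P$ is unaffected. The reset saves $b_a-c_{aa'}>0$ in the first case, and $c_{uv}-c_{aa'}>0$ in the second, by anchoring. Consequently,

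$$\text{every reset must create a depth greater than }D. \tag{A1}$$

*Step 1: depths in near sheets are small.* Let $N(B)\le n$ be the total size of the blocks met by the path in the sheet from $B$ to the root, including $B$. We claim that all vertices of $B$ are present and have depth at most $2N(B)$.

This holds for the root block. Proceed by induction away from it. For another block $B$, the vertex $a'$ is present and $d_{a'}\le2N(B)-2|B|$. Hence
$$d_{a'}+|B|\le 2n\le D. \tag{A2}$$
An absent vertex has no descendants, so (A1) and (A2) exclude the first kind of block.

By (A1), the reset must increase the depth of some vertex of $B$. That vertex currently has depth less than $d_{a'}+|B|$. Depths within $B$ differ by less than $|B|$, so all are at most $d_{a'}+2|B|\le2N(B)$. This proves the claim.

*Step 2: the sheet of $y$ is a single block.* Otherwise it has a non-root block $B_0$, with exit $u_0$. By (A1) and (A2), some vertex $u_1\notin B_0$ points into $B_0$. The edge it uses is not in the sheet, so $u_1$ is the exit of a non-root block $B_1$ in another sheet. Continue in this way.

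Each $u_{k+1}$ is a proper descendant of $u_k$. If the sheet of $B_k$ is near, Step 1 gives $d_{u_{k+1}}\le2n+1$. Hence $\operatorname{dist}(u_0,u_{k+1})\le2n$, and the next sheet is also near. We obtain an infinite sequence of strictly increasing depths bounded by $2n+1$, a contradiction. ∎

Put $R=D+4n+1$ and let $t\ge2R$. In the computation tree of $\psi^t_{j\to i}$, prescribe the state $x$ at the center. If the least cost is finite, Lemma 12 shows that every minimizer equals $x^*$ at distance $R$ from the center.

Fix the states at distance $R$ to $x^*$. The minimization then splits into an inner part with value $I(x)\in(-\infty,\infty]$ and an outer part. The inner part depends on neither $t$ nor the initial condition. The outer part does not depend on $x$, and it is finite, as the choice $x=*$ shows. Therefore
$$\psi^t_{j\to i}(x)=I(*)-I(x)\qquad (t\ge 2R).$$
This also covers infeasible $x$, since a finite inner solution can always be joined to the outer one. Fields leaving the root are identically zero.

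Thus the same fixed point is reached from every initial condition by time $2R\le7D$, and there is no other. Finally, apply Lemma 12 to a full ball with the center left free. It shows that $x_j^*$ is the only maximizer of $\psi_j$. This proves (b). ∎

## Appendix B: The probability of no stray cycle

We write $(m)_j=m(m-1)\cdots(m-j+1)$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the stated range.

An ordering of the edges of a connected rooted graph is *good* if, when the edges are inserted in that order, every cycle is closed inside the current component of the root.

Let $G_\tau$ be the graph of edges of cost at most $p=\tau/n$, and let $s_\tau$ be the size of its root component. Let $\mathcal E_\tau$ be the event defining $g_n(\tau)$. It occurs exactly when

- the cost order on the root component is good, and
- the rest of $G_\tau$ is a forest.

Given the vertex set of the root component, these two conditions are independent, and the rest has the law of $G(n-s_\tau,p)$. We treat them in turn.

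### 1. Forests

Let $\varphi_m(p)$ be the probability that $G(m,p)$ is a forest. Conditional on this event, let $\kappa_m(p)$ be the expected number of non-adjacent pairs in a common component.

**Lemma 13.** *Put $\nu=mp$.*

*(i) If $\nu<1$, then $\kappa_m(p)=\dfrac{m\nu^2}{2(1-\nu)}+O\big((1-\nu)^{-4}\big)$.*

*(ii) If $m(1-\nu)^3\to\infty$, then $\varphi_m(p)\sim\sqrt{1-\nu}\;e^{\nu/2+\nu^2/4}$.*

*(iii) If $1\le\nu\le2$ and $m\ge4$, then $\varphi_m(p)=O(\sqrt m)\,e^{-m(\ln\nu)^3/6}$.*

*Proof.* (i) In a forest, the pairs in question correspond to paths with $k\ge2$ edges. For a fixed such path $Q$,
$$\mathbb P(Q\subseteq G,\ G\text{ is a forest})=p^k\,\mathbb P(G\cup Q\text{ is a forest})\le p^k\varphi_m(p).$$

The graph $G\cup Q$ is a forest if $G$ is a forest and no path of $G-E(Q)$ joins two vertices of $Q$. The latter condition fails with probability at most
$$\binom{k+1}2\sum_{h\ge1}m^{h-1}p^h\le \frac{k^2}{m(1-\nu)} .$$
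Both conditions are decreasing, so they are positively correlated by Harris's inequality.

There are $(m)_{k+1}/2$ paths, and $(m)_{k+1}\ge m^{k+1}(1-k^2/m)$. Hence
$$\frac m2\sum_{k\ge2}\nu^k\Big(1-\frac{2k^2}{m(1-\nu)}\Big)\le\kappa_m(p)\le\frac m2\sum_{k\ge2}\nu^k,$$
which gives (i).

(ii) Missing edges arrive at rate $1/(1-p)$, so $(\ln\varphi_m)'=-\kappa_m/(1-p)$. Integrating (i) gives
$$\ln\varphi_m(p)=-\int_0^\nu\frac{z^2\,dz}{2(1-z)}+O\Big(\frac1{m(1-\nu)^3}\Big),$$
which is (ii).

(iii) Let $y=p/(1-p)$ and $U(z)=\sum_{k\ge1}k^{k-2}z^k/k!$, so that $U(1/e)=1/2$. Evaluating at $z=1/(ey)$ gives
$$\varphi_m(p)=(1-p)^{\binom m2}m!\,[z^m]e^{U(yz)/y}\le(1-p)^{\binom m2}m!\,(ey)^me^{1/(2y)} .$$
The right side is $O(\sqrt m)\exp\{-m(\sinh\ln\nu-\ln\nu)\}$. Now use $\sinh z-z\ge z^3/6$ for $z\ge0$. ∎

### 2. Good orderings

Let $C(m,l)$ be the number of connected graphs on $m$ labelled vertices with $m-1+l$ edges. We use two known estimates. For $l\to\infty$ with $l\le m^{1/4}$ (see [11], or [12, Theorem 2.2]),
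$$C(m,l)\sim3\sqrt{l/\pi}\;m^{m-2}\Big(\frac{e\,m^3}{12\,l}\Big)^{l/2}. \tag{B1}$$
There is also an absolute constant $K$ such that, for all $l\ge1$,
$$C(m,l)\le m^{m-2}(Km^3/l)^{l/2}. \tag{B2}$$
See [13, Chapter 5]. For $l>m$, (B2) follows by counting all graphs with $m-1+l$ edges.

**Lemma 14.** *Choose uniformly one of these $C(m,l)$ graphs, a root and an edge ordering. Let $q(m,l)$ be the probability that the ordering is good. For $l\to\infty$ with $l\le m^{1/4}$,*
$$q(m,l)\sim\frac{\Gamma(2/3)}{2\sqrt3}\;l^{-2/3}.$$

*Proof.* Put $f_{m,l}=m\,C(m,l)\,q(m,l)$. The last edge of a good ordering either is added to a connected graph or attaches a tree to the root component. Thus, for $l\ge1$,
$$(m+l-1)f_{m,l}=\Big[\binom m2-(m+l-2)\Big]f_{m,l-1}+\sum_{k=1}^{m-1}\binom mk\,k f_{k,l}\,(m-k)^{m-k-1}.$$
Let $F_l=\sum_mf_{m,l}z^m/m!$, $T=\sum_mm^{m-1}z^m/m!$ and $\vartheta=z\,d/dz$. Then $F_0=T$ and
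$$\big[(1-T)\vartheta+l-1\big]F_l=\big[\tfrac12\vartheta^2-\tfrac32\vartheta-(l-2)\big]F_{l-1}.$$

Repeatedly deleting non-root leaves reduces a rooted graph to its *core*. Goodness depends only on the order induced on the core. The graph is recovered by planting a rooted tree at each core vertex. Hence
$$F_l=\sum_{j\ge1}u_l(j)T^j,$$
where $j!\,u_l(j)\ge0$ counts the rooted cores on $j$ labelled vertices with $j-1+l$ edges, each weighted by the probability of a good ordering.

Write $\Lambda u(j)=\sum_{k\le j}k\,u(k)$. Since $\vartheta T^j=jT^j/(1-T)$, the recurrence becomes
$$(j+l-1)\,u_l(j)=\tfrac12\Lambda^2u_{l-1}(j)-\tfrac32\Lambda u_{l-1}(j)-(l-2)\,u_{l-1}(j). \tag{B3}$$
In particular, $u_1(1)=0$ and $u_1(j)=(j-2)(j+3)/(4j)$ for $j\ge2$.

Define
$$A_l=\frac{3\,\Gamma(2/3)}{18^l\,\Gamma(l)\,\Gamma(l+2/3)},\qquad\text{so that}\quad A_1=\frac14,\quad A_l=\frac{A_{l-1}}{2(3l-3)(3l-1)} .$$
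For $l\ge1$ we have $u_l(1)=0$, and we claim that for $j\ge2$,
$$A_l\,(j-2)_{3l-2}\le u_l(j)\le A_l\,(j+3l-2)_{3l-2}. \tag{B4}$$
This holds for $l=1$. For $l\ge2$, put $u=u_{l-1}$ and $h=3l-5$. We use the identity $\sum_{k=0}^{j}(k)_i=(j+1)_{i+1}/(i+1)$.

*Upper bound.* By induction, $k\,u(k)\le A_{l-1}(k+h)_{h+1}$. Summing twice gives
$$\Lambda u(j)\le \frac{A_{l-1}(j+h+1)_{h+2}}{h+2},\qquad \tfrac12\Lambda^2u(j)\le A_l\,j\,(j+h+3)_{h+3}.$$
Dropping the last two terms of (B3) gives the upper bound in (B4).

*Lower bound.* We may assume $j\ge3l$, since otherwise the bound is zero. By induction, $k\,u(k)\ge A_{l-1}(k-1)_{h+1}$. Hence
$$\Lambda u(j)\ge\frac{A_{l-1}(j)_{h+2}}{h+2},\qquad\tfrac12\Lambda^2u(j-1)\ge A_l\,(j)_{h+4}.$$
Since $\Lambda u(j)\ge j\,u(j)$, the right side of (B3) is at least
$$\tfrac12\Lambda^2u(j-1)+\big[\tfrac12j(j-3)-(l-2)\big]u(j).$$
If $u(j)>0$, the bracket is the number of non-edges of a core counted by $u(j)$, so it is nonnegative. Thus $u_l(j)\ge A_l(j)_{3l-1}/(j+l-1)$. The lower bound follows from $j(j-1)\ge(j+l-1)(j-3l+1)$.

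*Asymptotics.* Lagrange inversion gives
$$f_{m,l}=m^{m-1}\sum_j j\,u_l(j)\,\frac{(m)_j}{m^j}.$$
Put $J=\sqrt{3lm}$. Both $l^2/J$ and $J^3/m^2$ tend to zero. By (B4), the summand is therefore $(1+o(1))A_l\,j^{3l-1}e^{-j^2/2m}$, uniformly for $J/2\le j\le2J$.

For every $j$, the summand is at most $A_l(j+3l)^{3l-1}e^{-j(j-1)/2m}$. This bound peaks at $j\sim J$, where it is asymptotically sharp, and its logarithm has second derivative at most $-1/m$. Since $J^2/m\to\infty$, the terms outside $[J/2,2J]$ contribute a fraction $o(1)$. Consequently,
$$f_{m,l}\sim m^{m-1}A_l\int_0^\infty j^{3l-1}e^{-j^2/2m}\,dj=\tfrac12\,m^{m-1}A_l\,(2m)^{3l/2}\,\Gamma(3l/2).$$
Dividing by $m\,C(m,l)$ and using (B1) and Stirling's formula proves the lemma. ∎

### 3. The root component

Set
$$\varepsilon=n^{-3/10},\qquad\tau_1=1+\varepsilon,\qquad\tau_2=3\ln n.$$
For $\tau>1$, let $\theta=\theta(\tau)>0$ solve $\theta=1-e^{-\tau\theta}$. It increases with $\tau$, and $\theta(\tau_1)\sim2\varepsilon$. Call a size $s$ *typical* at time $\tau$ if $|s/n-\theta|\le\theta n^{-1/30}$.

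**Lemma 15.** *For $\tau_1\le\tau\le\tau_2$, the probability that $\mathcal E_\tau$ occurs and $s_\tau$ is not typical is negligible. Moreover, $\mathbb P(s_{\tau_1}\text{ is typical})\sim2\varepsilon$.*

*Proof.* The standard exploration bound [14] is
$$\mathbb P(s_\tau=k)\le\mathbb P\big(\mathrm{Bin}(n-1,\,1-(1-p)^k)=k-1\big).$$
The mean of this binomial is $n(1-e^{-\tau k/n})+O(\tau^2)$, and it is at most $\tau k$. The function $(1-e^{-\tau z})/z$ equals $1$ at $z=\theta$. On $(0,1]$ its derivative is at most $-\int_0^1ue^{-u}du$. So the mean differs from $k-1$ by at least $ck|k/n-\theta|-O(\tau^2)$, where $c$ denotes a positive absolute constant.

Let $k_0=\lceil n^{13/20}\rceil$. If $k\ge k_0$ is not typical, then $k(k/n-\theta)^2\ge cn^{1/30}$, as one sees by treating $k\le\theta n/2$ and $k>\theta n/2$ separately. Chernoff's bound gives $\mathbb P(s_\tau=k)\le\exp(-cn^{1/30}/\tau)$. The sum over these $k$ is negligible.

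If $\mathcal E_\tau$ occurs and $s_\tau<k_0$, then $s_{\tau_1}<k_0$ and the rest of $G_{\tau_1}$ is a forest. Since $k_0=o(\varepsilon n)$, that rest has $\nu\ge1+\varepsilon/2$. By Lemma 13(iii), this event has negligible probability. The first claim follows.

At time $\tau_1$, the probability that $s_{\tau_1}\ge k_0$ lies between the probabilities of reaching total size $k_0$ for two branching processes, with offspring laws $\mathrm{Bin}(n-k_0,p)$ and $\mathrm{Bin}(n,p)$. Each survives with probability $(2+o(1))\varepsilon$. Conditional on extinction, each has expected total size $O(1/\varepsilon)$. Thus a finite size of at least $k_0$ has probability $O(1/(\varepsilon k_0))=o(\varepsilon)$. Together with the Chernoff estimate, this proves the second claim. ∎

### 4. Proof of Theorem 7

*Up to time $\tau_1$.* Condition on a typical size $s\sim2\varepsilon n$ of the root component. It has $s-1+l$ edges with probability proportional to $C(s,l)y^l$, where $y=p/(1-p)$. Given $l$, the graph and its edge ordering are uniform. Put
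$$\rho=s^3y^2/12\sim\tfrac23\varepsilon^3n=\tfrac23n^{1/10}=o(s^{1/4}).$$

After division by $s^{s-2}$, the weight of $l=0$ is $1$. By (B2), the weight of $l\ge1$ is at most $(12K\rho/l)^{l/2}$. Hence the values of $l/\rho$ outside a suitable fixed compact subinterval of $(0,\infty)$ have total weight $O(e^{\rho/4})$.

Inside that interval, (B1) gives the weight $(3+o(1))\sqrt{l/\pi}\,(e\rho/l)^{l/2}$. The last factor has its unique maximum $e^{\rho/2}$ at $l=\rho$. So for each fixed $\delta>0$, the probability that $|l/\rho-1|>\delta$ is exponentially small in $\rho$. By Lemma 14, the ordering is good with probability asymptotic to $\Gamma(2/3)\rho^{-2/3}/(2\sqrt3)$.

The rest of the graph has $1-\nu\sim\varepsilon$. By Lemma 13(ii), it is a forest with probability asymptotic to $e^{3/4}\sqrt\varepsilon$. Lemma 15 now gives
$$g_n(\tau_1)\sim2\varepsilon\cdot\frac{\Gamma(2/3)}{2\sqrt3}\Big(\frac23\varepsilon^3n\Big)^{-2/3}\cdot e^{3/4}\sqrt\varepsilon
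=\frac{(3/2)^{2/3}\,\Gamma(2/3)\,e^{3/4}}{\sqrt{3\varepsilon}}\;n^{-2/3}. \tag{B5}$$

*From $\tau_1$ to $\tau_2$.* A stray cycle appears when a new edge joins two vertices of one non-root component. Each missing edge arrives at rate $1/(n-\tau)$. Therefore
$$g_n'(\tau)=-\frac1{n-\tau}\sum_s\mathbb P(\mathcal E_\tau,\ s_\tau=s)\,\kappa_{n-s}(p). \tag{B6}$$

Use the parameter $\sigma=\tau\theta$, and put $\bar\nu=\tau(1-\theta)$. Then
$$\theta=1-e^{-\sigma},\qquad\bar\nu=\frac{\sigma}{e^\sigma-1},\qquad\frac{d\tau}{d\sigma}=\frac{1-\bar\nu}{\theta},\qquad 1-\bar\nu\ge c\,\theta .$$
For typical $s$ we have $(n-s)p=\bar\nu+O(\tau\theta n^{-1/30})$. Since $n\theta^3\ge n^{1/10}$ for large $n$, Lemma 13(i) gives
$$\frac{\kappa_{n-s}(p)}{n-\tau}=\frac{\bar\nu^3}{2\tau(1-\bar\nu)}+O\Big(\frac{n^{-1/30}}\theta\Big).$$
The error integrates to $O(n^{-1/30}\ln n)$ over $[\tau_1,\tau_2]$. The other values of $s$ contribute negligibly to (B6), by Lemma 15. Integrating (B6), we obtain uniformly for $\tau_1\le\tau\le\tau_2$
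$$g_n(\tau)=(1+o(1))\,g_n(\tau_1)\exp\Big\{-\frac12\int_{\sigma(\tau_1)}^{\sigma(\tau)}\frac{\sigma^2\,d\sigma}{(e^\sigma-1)^3}\Big\}+\text{negligible}. \tag{B7}$$

To evaluate the integral, expand $(e^\sigma-1)^{-3}=\sum_{k\ge1}\binom{k-1}2e^{-k\sigma}$. As $h\downarrow0$,
$$\int_0^\infty\frac{\sigma^{2+h}\,d\sigma}{(e^\sigma-1)^3}=\frac{\Gamma(3+h)}2\big[\zeta(1+h)-3\zeta(2+h)+2\zeta(3+h)\big]=\frac1h+\frac32-\frac{\pi^2}2+2\zeta(3)+o(1).$$
The integrand in (B7) is $1/\sigma+O(1)$ near zero. Subtracting $1/\sigma$ on $(0,1)$ therefore shows that, as $a\downarrow0$,
$$\int_a^\infty\frac{\sigma^2\,d\sigma}{(e^\sigma-1)^3}=-\ln a+\frac32-\frac{\pi^2}2+2\zeta(3)+o(1).$$

Since $\sigma(\tau_1)\sim2\varepsilon$ and $\sigma(\tau_2)\to\infty$, equations (B5) and (B7) give
$$g_n(\tau_2)\sim g_n(\tau_1)\,\sqrt{2\varepsilon}\;e^{-3/4+\pi^2/4-\zeta(3)}\sim C_*n^{-2/3}.$$
For fixed $\tau>1$, the integral in (B7) differs from its value at $\tau_2$ by a bounded amount. Hence $g_n(\tau)=O(n^{-2/3})$.

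*After $\tau_2$.* The graph $G_{\tau_2}$ is connected with probability $1-O(1/n)$, and no stray cycle can appear once it is connected. Hence $g_n(n)=g_n(\tau_2)+O(1/n)$, which completes the proof. ∎

## References

[1] I. Biazzo, A. Braunstein and R. Zecchina, *Performance of a cavity-method-based algorithm for the prize-collecting Steiner tree problem on graphs*, Phys. Rev. E **86**, 026706 (2012); arXiv:1309.0346.

[2] M. Bayati, C. Borgs, A. Braunstein, J. Chayes, A. Ramezanpour and R. Zecchina, *Statistical mechanics of Steiner trees*, Phys. Rev. Lett. **101**, 037208 (2008).

[3] M. Bayati, A. Braunstein and R. Zecchina, *A rigorous analysis of the cavity equations for the minimum spanning tree*, J. Math. Phys. **49**, 125206 (2008); arXiv:0901.1684.

[4] A. Braunstein and A. Muntoni, *Practical optimization of Steiner trees via the cavity method*, arXiv:1607.03866 (2016).

[5] Y. Weiss and W. T. Freeman, *On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs*, IEEE Trans. Inf. Theory **47**, 736 (2001).

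[6] M. Bayati, C. Borgs, J. Chayes and R. Zecchina, *Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions*, SIAM J. Discrete Math. **25**, 989 (2011).

[7] S. Sanghavi, D. Malioutov and A. Willsky, *Belief propagation and LP relaxation for weighted matching in general graphs*, IEEE Trans. Inf. Theory **57**, 2203 (2011).

[8] S. Janson, D. E. Knuth, T. Łuczak and B. Pittel, *The birth of the giant component*, Random Struct. Algorithms **4**, 233 (1993).

[9] P. Flajolet, D. E. Knuth and B. Pittel, *The first cycles in an evolving graph*, Discrete Math. **75**, 167 (1989).

[10] E. Ben-Naim and P. L. Krapivsky, *Kinetic theory of random graphs: from paths to cycles*, arXiv:cond-mat/0408620 (2004).

[11] E. M. Wright, *The number of connected sparsely edged graphs*, I and III, J. Graph Theory **1**, 317 (1977) and **4**, 393 (1980).

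[12] R. van der Hofstad and J. Spencer, *Counting connected graphs asymptotically*, European J. Combin. **27**, 1294 (2006); arXiv:math/0502579.

[13] B. Bollobás, *Random Graphs*, 2nd ed. (Cambridge University Press, 2001).

[14] N. Alon and J. H. Spencer, *The Probabilistic Method*, 3rd ed. (Wiley, 2008), Chapter 11.
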